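# APPROXIMATION BY INDICATORS OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Barron's variation of a function with respect to a class of sets is studied for the class of all convex sets. We ask how smooth a function must be to have bounded variation, and how accurately a function of bounded variation can be approximated with $T$ terms. Both questions have answers that stop changing with the dimension $d$. For every $d\ge5$ the critical smoothness is exactly two derivatives. In the same dimensions, with a bounded sum of absolute coefficients, the worst $L_1$ error has order $T^{-2/3}$ to within a logarithm, which is smaller than the sampling rate $T^{-1/2}$. Larger coefficients improve the rate to $T^{-3/4}$, and this tradeoff is also determined. The exponent $3/4$ is attained in $L_2$ in every dimension, and no choice of coefficients improves it by more than $1/(4d)$.

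## INTRODUCTION

In [1], Barron defined the variation $V$ of a function with respect to an arbitrary class of sets, and showed by sampling that $T$ indicators from the class achieve $L_2$ error $V/T^{1/2}$. For half-spaces he bounded the variation by a spectral norm (see also [2]) and argued that the exponent $1/2$ is best possible in the limit of large dimension. That case is now well understood. Makovoz [3] obtained the exponent $1/2+1/(2d)$, and Siegel and Xu [4] proved it optimal for bounded coefficient sums. The smoothness required for bounded variation has critical order $(d+1)/2$; see [4-5].

The intersections of half-spaces are convex sets. They form the simplest geometric class that fails the Vapnik-Chervonenkis condition of [1]. Variation with respect to convex sets has been used in numerical integration by Harman [6] and by Pausinger and Svane [7]; see also [8]. It is easily seen to be finite for twice continuously differentiable functions. We know of no earlier study of the least sufficient smoothness or of the approximation rate. The general theorem in [3], combined with Bronshtein's entropy estimate [9], improves $T^{-1/2}$ only by the factor $(\log T)^{-1/(d-1)}$. If the convex sets must be disjoint, the rate for smooth functions is $T^{-2/(d+1)}$, by Davydov [10].

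Here it is shown that overlapping convex sets improve on sampling by a power of $T$ that does not diminish with the dimension. The error left by sampling has half a derivative in mean square, and structure at any length scale $h$ can be removed from it with about $h^{-2}$ further convex sets, whatever the dimension. The lower bounds already hold for functions of bounded variation with respect to half-spaces.

Several tools are borrowed. Correcting the coarse part of a sampling error is in the spirit of [3]. The convexity property of Gaussian smoothing used below is classical and appears, for instance, in [11]. Random constructions on a grid are familiar in the discrepancy theory of convex sets [12], and the change in the entropy integral for convex functions of four variables is familiar in convex regression [13]. Ridge functions in separated directions were used for lower bounds in [4]. For Gaussian concentration, chaining and Sudakov's inequality, see [14].

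## STATEMENT OF THE BOUNDS

Let $B=[0,1]^d$ with $d\ge2$. Norms refer to Lebesgue measure on $B$ unless $R^d$ is indicated. The *weight* of a sum $\sum c_k1_{S_k}$ is $\sum|c_k|$. As in [1], the variation $V_{f,\mathcal S}$ is the least $V$ such that $f$ is a uniform limit on $B$ of finite sums of weight at most $V$ with sets in $\mathcal S$. We write $\mathcal H$ for the half-spaces and $\mathcal K$ for the convex sets, so that $V_{f,\mathcal K}\le V_{f,\mathcal H}$. Throughout, $f_T$ denotes a sum of at most $T$ terms with convex sets. If $f(x)=\int e^{i\omega\cdot x}\tilde F(d\omega)$, its spectral norm is $C_f=\int\sup_{x\in B}|\omega\cdot x|\,|\tilde F|(d\omega)$.

We begin with the error left by sampling. Suppose that $V_{f,\mathcal K}\le1$. At the cost of an arbitrarily small error, we may assume that $f=E\,\sigma1_K$, where $\sigma$ is a random sign and $K\subset B$ is a random convex set with finitely many values. Let $r$ be $f$ minus the average of $n$ independent copies of $\sigma1_K$, regarded as a function on $R^d$. Then $|r|\le2$ and $E\|r\|_2^2\le1/n$.

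Let $P_tv(x)=E\,v(x+\sqrt t\,Z)$, with $Z$ standard normal in $R^d$. Lines meet $K$ in intervals, so moving one coordinate at a time gives $|K\triangle(K+z)|\le2|z|_1$. By Jensen's inequality, $\|1_K-P_t1_K\|^2_{L_2(R^d)}\le2d\sqrt t$. Put $t_j=2^{-j}$, $v_0=r$, and $v_j=r-P_{t_j}r$ for $j\ge1$. Then $|v_j|\le4$. With $\epsilon=(d/n)^{1/2}$, the semigroup property and independence give, for every $J\ge1$,

$$r=\sum_{j=0}^JP_{t_j}v_j+v_J,\qquad E\|v_j\|^2_{L_2(R^d)}\le2\epsilon^22^{-j/2}.\tag{1}$$

There are two ways to replace the smooth terms by convex sets. Both use $q(x)=|x-x_0|^2/2\le d/8$, where $x_0$ is the center of $B$.

The first gives a small absolute error. A continuous convex function satisfies $\Phi=\max\Phi-\int_{\min\Phi}^{\max\Phi}1_{\{\Phi\le z\}}dz$, and a Riemann sum with $m$ terms errs by at most $(\max\Phi-\min\Phi)/m$. If $\nabla u$ has Lipschitz constant $M$, then $u$ is the difference of the convex functions $u+Mq$ and $Mq$. Hence there is a sum $u'$ of $2m+2$ terms, of weight at most $W$, with

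$$\|u-u'\|_\infty\le W/m,\qquad W=3\|u\|_\infty+dM.\tag{2}$$

The second gives a small relative error. Let $u=1/T+P_tv$, where $0\le v\le4$, $t\le1$ and $T\ge2$. The function $e^{q/t}P_tv$ is a mixture of exponentials of affine functions. Sums of log-convex functions are log-convex, so $\Phi=\log u+q/t$ is convex. Given $0<\delta\le1$, partition $B$ according to the integers $k=\lceil\Phi/\delta\rceil$ and $l=\lceil q/(t\delta)\rceil$. Each piece has indicator

$$(1_{\{\Phi\le k\delta\}}-1_{\{\Phi\le(k-1)\delta\}})(1_{\{q/t\le l\delta\}}-1_{\{q/t\le(l-1)\delta\}}),$$

which is a signed sum of four indicators of convex sets. On this piece, $|\log u-(k-l)\delta|\le\delta$. There are at most $d/(8t\delta)+2$ values of $l$ and at most $\delta^{-1}\log(5T)+3$ values of $k-l$. Assigning the value $e^{(k-l)\delta}$ to each piece gives a sum $u'$ with

$$|u-u'|\le2\delta u\ \text{ on }B,\qquad\text{using at most }Cd\,t^{-1}\delta^{-2}\log T\text{ terms}.\tag{3}$$

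**Theorem 1** (Upper bounds on the approximation rate). *There is an absolute constant $C$ such that the following hold for $T\ge16$. If $V_{f,\mathcal K}\le1$ and $2\le A\le T^{1/4}$, there is an $f_T$ of weight at most $A$ with*

$$\|f-f_T\|_1\le\frac{Cd}{T^{2/3}A^{1/3}}.\tag{4}$$

*If $V_{f,\mathcal K}\le1$ and the weight is unrestricted, there is an $f_T$ with*

$$\|f-f_T\|_2\le C\left(\frac dT\right)^{3/4}(\log T)^{1/4}.\tag{5}$$

*If $f$ has finite spectral norm, then for a constant $\gamma_d$ depending only on $d$ there is an $f_T$ with*

$$\|f-f_T\|_\infty\le\gamma_d\,C_f\,\frac{(\log T)^{1/2}}{T^{3/4}}.\tag{6}$$

In each case the approximation is the sample average, with $n=\lfloor T/4\rfloor$, plus an approximation to $r$.

To prove (4), let $M=cA/d$ with $c$ a small absolute constant. Let $\bar v_j$ be $v_j$ clipped to the interval $[-b_j,b_j]$, where $b_j=Mt_j2^{-(J-j)/4}$, and set $u=\sum_{j\le J}P_{t_j}\bar v_j$. The second derivative of $P_tv$ along a unit vector $e$ is

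$$t^{-1}E\,[v(x+\sqrt t\,Z)((e\cdot Z)^2-1)].\tag{7}$$

Thus $|u|$ and the operator norm of its Hessian are at most $CM$. For small $c$, (2) with $m=n$ replaces $u$ by a sum of weight at most $A/2$. The total weight is at most $1+A/2\le A$, and the replacement error is at most $A/n\le CT^{-2/3}A^{-1/3}$. Since $|v_j-\bar v_j|\le v_j^2/b_j$, (1) gives

$$E\|r-u\|_1\le C\epsilon\,2^{-J/4}+C\epsilon^22^{J/2}/M.$$

If $M\ge\epsilon$, choose $J$ with $2^{3J/4}$ of order $M/\epsilon$. The bound becomes $C\epsilon^{4/3}M^{-1/3}$, which is (4). If $M<\epsilon$, the sample average alone meets that bound.

To prove (5), apply (3) to the positive and negative parts of each $v_j$, with $t=t_j$ and $\delta_j=2^{-(J-j)/3}$, and subtract the results. The added constants $1/T$ cancel. The number of terms is at most

$$n+Cd\log T\sum_{j\le J}2^j\delta_j^{-2}\le n+C'd\,2^J\log T.$$

By (1), the expected error is at most

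$$C\epsilon2^{-J/4}+C\sum_{j\le J}\delta_j(\epsilon2^{-j/4}+1/T)\le C'\epsilon2^{-J/4}+C'/T.$$

Take the largest $J\ge1$ for which the bound on the number of terms is at most $T$. If there is none, then $d\log T\ge cT$ and the sample average suffices.

To prove (6), normalize so that $2C_f=1$. The integral representation in [1, Theorem 2] gives $f-f(0)=E\,\sigma1_H$ on $B$. Here $H=\{x:\alpha\cdot x>z\}$, $|\alpha|_1\le2$, and $z$ is uniform on $[0,1]$ and independent of $\alpha$. The sine factor in that representation is the conditional mean of the sign $\sigma$. Define $r$ on $R^d$ as this expectation minus a sample average.

The events $\{\sigma=\pm1,\ x\in H,\ y\notin H\}$ have probability at most $2|x-y|$ and form a class of V-C dimension $D=O(d)$. The relative V-C inequality [15, Theorem 5.1] provides a sample in which every such event, of probability $p$, has frequency within $C(\sqrt{p\kappa}+\kappa)$ of $p$, where $\kappa=D(\log n)/n$. Therefore

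$$|r(x)-r(y)|\le C(\sqrt{\kappa|x-y|}+\kappa)\quad\text{for all }x,y.$$

Let $u=P_{1/n}r$ and $\eta=n^{-3/4}(\log n)^{1/2}$. Then $|r-u|\le\gamma_d\eta$. We may subtract $r(x)$ inside (7), so the Hessian of $u$ has norm at most $\gamma_dn\eta$. Applying (2) with $m=n$ completes the proof of Theorem 1.

We turn to the smoothness needed for bounded variation. From here on, constants $c,C$ may depend on $d$.

**Theorem 2** (Critical smoothness). *Every function with a Lipschitz gradient has $V_{f,\mathcal K}<\infty$. If $0<s<\min\{2,(d+3)/4\}$, some function in the Hölder class $C^s$ has $V_{f,\mathcal K}=\infty$. Thus the critical smoothness is $2$ for every $d\ge5$.*

*For $d\ge6$, no weaker modulus of continuity suffices. If $\rho$ is a concave modulus with $\rho(t)/t\to\infty$ as $t\to0$, then some $f$ with $|\nabla f(x)-\nabla f(y)|\le\rho(|x-y|)$ has $V_{f,\mathcal K}=\infty$.*

The first assertion is the familiar one and follows from (2). For the others we first reduce convex sets to epigraphs. Only integrals matter from now on, so the sets may be taken compact and nonempty.

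Choose linear forms $\ell_0,\dots,\ell_d$ with sum zero, any $d$ of them independent, and let $\Gamma_I=\{x:\ell_i(x)\ge0\text{ for }i\in I\}$. For fixed $x$, the compact convex sets $\{y\in K:\ell_i(x-y)\ge0\}$ cover $K$. Those with $i\in I$ have a common point exactly when $x\in K+\Gamma_I$. Inclusion-exclusion for the Euler characteristic [16] gives

$$\sum_{\emptyset\ne I\subset\{0,\dots,d\}}(-1)^{|I|-1}1_{K+\Gamma_I}=1.\tag{8}$$

The term with $|I|=d+1$ is $\pm1_K$. Each other cone lies in a half-space and contains a ball about some unit vector $e=e_I$. Hence $K+\Gamma_I$ has the form

$$\operatorname{epi}h=\{y+ze:y\in e^\perp,\ z\ge h(y)\},$$

where $h$ is convex and has a Lipschitz constant bounded in terms of $d$. Call these epigraphs *standard*. By (8), $1_K$ is a constant plus a signed sum of fewer than $2^{d+1}$ indicators of standard epigraphs.

Divide $B$ into $\lambda^d$ equal cells, with $\lambda\ge2$. Let $\zeta=\sum\xi_i\psi_i$, where $|\psi_i|\le1$ and $\psi_i$ vanishes outside the $i$th cell. The $\xi_i$ are independent, and are either all symmetric signs or all standard normal. Write $X(h)=\int_{\operatorname{epi}h}\zeta$.

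Let $Y$ be the ball of radius $\sqrt d$ about $0$ in $e^\perp$, which contains the projection of $B$. If $|h-h'|\le\tau$ on $Y$, the two epigraphs differ by volume at most $C\tau$ in $B$ and at most $C\tau\lambda^{1-d}$ in each cell. Hence

$$X(h)-X(h')=\sum b_i\xi_i,\qquad\sum|b_i|\le C\tau,\qquad\sum b_i^2\le C\tau^2\lambda^{1-d}.\tag{9}$$

Let $\mathcal C$ be the set of convex functions on $Y$ that are bounded in absolute value by $1$ and have Lipschitz constant at most $1$. By Bronshtein's theorem [9], it has a uniform $\tau$-net with at most $\exp(C\tau^{-(d-1)/2})$ elements. Chain through these nets, over the powers of two with $\lambda^{-2}\le\tau\le1$. Use the quadratic bound in (9) for the links and the linear bound for the remainder. For any affine $a$ and any $\beta>0$, this gives

$$E\sup_{\varphi\in\mathcal C}|X(a+\beta\varphi)-X(a)|\le C\beta\lambda^{-(d-1)/2}\sum_\tau\tau^{(5-d)/4}+C\beta\lambda^{-2}E\max_i|\xi_i|.\tag{10}$$

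The first term is at most $C\beta\lambda^{-2}$ when $d\ge6$, and at most $C\beta\lambda^{-2}\log\lambda$ when $d=5$.

For Theorem 2, use random signs, and let the $\psi_i$ be scaled copies of one nonzero smooth bump with integral zero. Only the $O(\lambda^{d-1})$ cells that meet a Lipschitz graph then contribute to $X(h)$, so its variance is $O(\lambda^{-d-1})$. A standard epigraph whose boundary meets $B$ has $h\in\beta\mathcal C$ for a fixed constant $\beta$, and the other standard epigraphs have $X(h)=0$.

For $d\ge5$, apply (10) with $a=0$. For $d\le4$, start the chain at $\tau$ of order $1/\lambda$. The expected maximum over that first net is $O(\lambda^{-(d+1)/2}\lambda^{(d-1)/4})$, and the rest of the chain has at most the same order. By (8), some choice of signs gives a function $\zeta_\lambda$ with

$$\sup_{K\in\mathcal K}\left|\int_K\zeta_\lambda\right|\le CD_\lambda,\qquad D_\lambda=\begin{cases}\lambda^{-(d+3)/4},&d\le4,\\ \lambda^{-2}\log\lambda,&d=5,\\ \lambda^{-2},&d\ge6.\end{cases}\tag{11}$$

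Consequently $|\int f\zeta_\lambda|\le CD_\lambda V_{f,\mathcal K}$. Suppose that every member of one of the Banach spaces $C^s$ or $C^{1,\rho}$ in the theorem had bounded variation. The uniform boundedness principle would then give $|\int f\zeta_\lambda|\le C'D_\lambda\|f\|$ in the norm of that space.

Take $f=\zeta_\lambda$, so that the left side is a positive constant. The $C^s$ norm is $O(\lambda^s)$, and the $C^{1,\rho}$ norm is $O(\lambda+\lambda/\rho(1/\lambda))=o(\lambda^2)$. In either case the right side tends to zero. This contradiction proves Theorem 2.

Finally we give lower bounds for the rates in Theorem 1. They are stated in $L_1$, and so hold also in $L_2$ and $L_\infty$.

**Theorem 3** (Lower bounds on the approximation rate). *Let $T$ be sufficiently large in terms of $d$. If $d\ge5$ and $2\le A\le T^{1/4}$, there is an $f$ with $V_{f,\mathcal H}\le1$ such that every $f_T$ of weight at most $A$ satisfies*

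$$\|f-f_T\|_1\ge\frac{c}{T^{2/3}A^{1/3}\log T}.\tag{12}$$

*For every $d\ge2$ there is an $f$ with $V_{f,\mathcal H}\le1$ such that every $f_T$, of any weight, satisfies*

$$\|f-f_T\|_1\ge\frac{c}{T^{3/4+1/(4d)}\log T}.\tag{13}$$

*With $1/(2d)$ in place of $1/(4d)$, (13) holds for some $f$ with $C_f\le1$.*

The proof shows that convex sets are nearly half-spaces on most small cubes, and then builds a function that is hard to approximate by such sets on most of the cubes at once.

*Flattening.* Divide $B$ into cubes $Q=x_Q+wB$, where $1/w$ is an integer and $1/T\le w\le1/2$. We claim that there is a list of at most $T^C$ *labels* $(e,a,\beta)$, with $a$ affine on $e^\perp$, having the following property. Whenever the boundary of a standard epigraph meets $Q$, the rescaling of $Q$ to $B$ turns it, over $Y$, into $\operatorname{epi}(a+\beta\varphi)$ for some label and some $\varphi\in\mathcal C$. Moreover, for each standard epigraph,

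$$\#\{Q\text{ met by the boundary}\}\le Cw^{1-d},\qquad\sum_Q\beta_Q\le Cw^{2-d}.\tag{14}$$

To see this, fix an orthonormal basis $e_1,\dots,e_{d-1}$ of $e^\perp$. To each such $Q$, assign a point $y$ of the lattice $wZ^{d-1}$ nearest to the projection of $x_Q$. Since $h$ is Lipschitz, each $y$ is assigned to $O(1)$ cubes. This proves the first bound.

Let $a_y$ be an affine function supporting $h$ at $y$. The function $h-a_y$ is convex and nonnegative. On the cross-polytope with vertices $y\pm Rwe_i$, it is therefore at most

$$\Delta(y)=\sum_i\big(h(y+Rwe_i)+h(y-Rwe_i)-2h(y)\big).$$

Choose the integer $R=R(d)$ so that the rescaled cross-polytope contains $2Y$. By convexity, the rescaled $h-a_y$ has size and Lipschitz constant at most $C\Delta(y)/w\le C$ on $Y$.

The rescaled $a_y$ has bounded coefficients. Round them to multiples of $w$ to obtain $a$, and round $C(\Delta(y)/w+w)$ up to a power of two to obtain $\beta$. This produces at most $T^C$ labels. Second differences telescope to $O(w)$ along each of the $O(w^{2-d})$ lattice lines concerned. Thus $\sum_y\Delta(y)\le Cw^{3-d}$, and (14) follows.

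*A random function.* Let $\Lambda$ be a large integer with $N=\Lambda^d\le T$. Let $\Omega$ consist of the $N$ frequencies $2\pi j(1,\nu/\Lambda)$, where $\Lambda\le j<2\Lambda$ and $\nu\in\{1,\dots,\Lambda\}^{d-1}$. With independent standard normal coefficients, set

$$g(x)=N^{-1/2}\sum_{\omega\in\Omega}\big(Z_\omega\cos(\omega\cdot x)+Z'_\omega\sin(\omega\cdot x)\big).$$

This Gaussian field is stationary and has variance $1$. The frequencies are $2\pi$-separated, so the map from the coefficient vector to $g\in L_2(B)$ has norm at most $CN^{-1/2}$. (Majorize $1_B$ by a Gaussian weight. The resulting Gram matrix has bounded absolute row sums.)

Let $\|\cdot\|_*\le\|\cdot\|_2$ be a seminorm with $E\|g\|_*\ge1/4$. For every affine subspace $U$ of dimension at most $m+1$,

$$P\{\operatorname{dist}_*(g,U)<1/16\}\le C^{m+1}e^{-cN}.\tag{15}$$

Indeed, for fixed $u$, symmetry gives $E\|g-u\|_*\ge E\|g\|_*$. By Gaussian concentration, each of the events $\|g-u\|_*\le1/8$ and $\|g\|_2>2$ has probability at most $e^{-cN}$. The points of $U$ with seminorm at most $3$ have a $1/16$-net of size $C^{m+1}$, and (15) follows.

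*The bound on one cube.* Consider functions

$$u=c_0+\sum_kc_k1_{\operatorname{epi}(a_k+\beta_k\varphi_k)}$$

with at most $m$ nonconstant terms, labels from the list, and $\varphi_k\in\mathcal C$. We claim that there is a $\gamma=\gamma(d)>0$ with the following property. If $m\log T\le\gamma N$ and $N$ is large, then with probability at least $7/8$ we have $\|g-u\|_1\ge1/32$ for all such $u$ that satisfy either

$$\sum\beta_k\le\gamma\tag{16}$$

or

$$d\ge5\quad\text{and}\quad\sum|c_k|\beta_k\le\gamma\Lambda^2/\log T.\tag{17}$$

There are at most $T^{Cm}$ choices of labels. For each choice, let $U$ be the span of $1$ and the half-space indicators $1_{\operatorname{epi}a_k}$.

Under (16), remove from $B$ the slabs between the graphs of $a_k-\beta_k$ and $a_k+\beta_k$. For small $\gamma$, the remaining set $G$ has volume at least $1/2$. On $G$ the function $u$ agrees with a member of $U$, however large its coefficients. Apply (15) with $\|v\|_*=\int_G|v|$, for which $E\|g\|_*\ge(2\pi)^{-1/2}$.

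Under (17), $u$ is a member of $U$ plus the remainder

$$u^\circ=\sum_kc_k\big(1_{\operatorname{epi}(a_k+\beta_k\varphi_k)}-1_{\operatorname{epi}a_k}\big).$$

Let $\Pi$ average functions over cells of side $1/\lambda$, where $\lambda$ is a large fixed multiple of $\Lambda$. Since $E\|g-\Pi g\|_1\le C\Lambda/\lambda$, the seminorm $\|v\|_*=\|\Pi v\|_1$ is admissible in (15).

Use (10) with normal $\xi_i$ and with $\psi_i$ the indicators of these cells. For each label, the supremum in (10) divided by $\beta$ has mean at most $C\lambda^{-2}\log\lambda$. By (9), its Lipschitz constant in $\xi$ is at most $C\lambda^{-(d-1)/2}\le C\lambda^{-2}$. Concentration bounds the expected maximum over all labels by $C\lambda^{-2}\log T$. Hence $E\sup\int u^\circ\zeta\le C\gamma$, where the supremum is over all remainders permitted by (17).

The standard deviation of $\int v\zeta$ is $\lambda^{-d/2}\|\Pi v\|_2$. Sudakov's inequality therefore gives a $1/32$-net of the remainders with at most $\exp(C\gamma^2N)$ elements, in the seminorm $\|\Pi v\|_2$ and hence in $\|v\|_*$. Apply (15) to the translates of $U$ by these elements.

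In the two cases together, the failure probability is at most $2T^{Cm}C^{m+1}\exp(C\gamma^2N-cN)$. This is below $1/8$ for small $\gamma$ and large $N$, which proves the claim.

*Assembling the cubes.* Let $F(x)=g(x/w)$. Grouping frequencies by $\nu$ expresses $F$ as a sum of $\Lambda^{d-1}$ ridge functions $F_\nu((1,\nu/\Lambda)\cdot x)$, whose arguments lie in $[0,d]$. Each has half-space variation at most $|F_\nu(0)|+\int_0^d|F'_\nu|$. The standard deviations of $F_\nu$ and $F'_\nu$ are at most $C(\Lambda/w)\Lambda^{-(d-1)/2}$. Thus

$$EV_{F,\mathcal H}\le C\Lambda^{(d+1)/2}/w,\qquad EC_F\le C\Lambda^{(d+2)/2}/w,$$

where the second bound follows by summing over the frequencies.

By stationarity, the claim holds on each rescaled cube $Q$ with probability at least $7/8$. Markov's inequality gives a realization for which it holds on at least half of the cubes, and for which

$$V_{F,\mathcal H}\le V_0=C\Lambda^{(d+1)/2}/w,\qquad C_F\le\Lambda^{1/2}V_0.\tag{18}$$

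Let $F_T$ be any sum of $T$ convex indicators, of weight $W$. Expand it into standard epigraphs by (8). By (14) and Markov's inequality, on all but $3/8$ of the cubes its rescaled restriction has at most $CTw$ nonconstant terms and satisfies

$$\sum\beta_k\le CTw^2,\qquad\sum|c_k|\beta_k\le CWw^2.\tag{19}$$

Take $1/w=\lceil T\log T/(\theta N)\rceil$, with $\theta=\theta(d)$ small, so that $CTw\log T\le\gamma N$. Whenever (19) implies (16) or (17), at least $1/8$ of the cubes have mean error at least $1/32$. In that case

$$\|F-F_T\|_1\ge1/256,\qquad V_0\le C\theta^{-1}\,T\log T\;\Lambda^{-(d-1)/2}.\tag{20}$$

For (12), take $\Lambda=\lceil(T/A)^{2/(3d-3)}\rceil$. If $W\le AV_0$, then

$$Ww^2\le CA\Lambda^{(d+1)/2}w\le C\theta\Lambda^2/\log T,$$

so (17) holds for small $\theta$. By (20), $V_0\le CT^{2/3}A^{1/3}\log T$, and $f=F/V_0$ satisfies (12).

For (13), take $\Lambda=\lceil(T^{1/2}\log T)^{1/d}\rceil$. Then $Tw^2\le C\theta^2$, so (16) holds. Now $V_0\le CT^{3/4+1/(4d)}\log T$ and $\Lambda^{1/2}V_0\le CT^{3/4+1/(2d)}\log T$. Dividing $F$ by either bound in (18) gives the remaining assertions. Both choices of $\Lambda$ satisfy $N\le T$ and $1/T\le w\le1/2$ for large $T$. This proves Theorem 3.

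Convex sets may be replaced by polytopes in (4) and (5). These are then bounds for networks with two hidden layers of unit step functions, in which $T$ counts the nodes of the second layer. The first layer is not counted and may be very large. Also, our $L_1$ and $L_2$ upper bounds use Lebesgue measure, whereas the sampling bound in [1] holds for every probability measure.

Three matters are left open: the critical smoothness and exact rates for $d=2,3,4$; the exact $L_2$ exponent at bounded weight; and the gaps of order $1/d$ at unrestricted weight.

We conclude that for every $d\ge5$, the critical smoothness for variation with respect to convex sets is $2$, and the $L_1$ approximation exponent at bounded weight is exactly $2/3$. With unrestricted weight, the limiting exponent in high dimensions is $3/4$. This holds in $L_1$ and $L_2$ for functions of bounded variation, and also in $L_\infty$ for functions of bounded spectral norm.
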